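# Semifactual Explanations for Log-Precision GNNs: Exact Invariance, Testability and Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation of a prediction made by a graph neural network (GNN) is a farthest graph that receives the same label. The exact problem is NP-hard, as is its counterfactual counterpart, and the existing method for it is a heuristic. We study log-precision GNNs, which aggregate $O(\log n)$-bit messages over a constant number of channels and have arbitrary update and readout functions. They include every fixed sum-aggregation ReLU network over a finite feature alphabet, in exact arithmetic.

Our main theorem concerns perturbations whose edge additions and deletions are balanced, in the sense of small cut norm. All but $\varepsilon n^2$ of their flips can be applied without changing any node embedding, and these flips can be found in randomized polynomial time. This fails for messages of $\omega(\log n)$ bits.

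Two consequences follow. First, every class of featureless graphs defined by a log-precision GNN is testable with a constant number of queries. Second, suppose that every node pair may be flipped and that each feature value is carried by a constant fraction of the nodes. Then semifactuals have a randomized polynomial-time approximation scheme for every fixed log-precision GNN, whereas for some such GNN counterfactuals are NP-hard to approximate within $n^{1-\zeta}$ for every $\zeta>0$. The scheme uses a constant number of precomputed graphs that do not depend on the input's edges. For GNNs with bounded aggregation and readout, it needs no precomputation.

## 1 Introduction

Post-hoc explanations describe a GNN prediction through changes to the input graph. A *counterfactual* is a smallest change that alters the label. A *semifactual* is a largest change that preserves it. Semifactuals for GNNs were introduced in [Alfano *et al.*, 2026], where the two exact problems are found to be equally hard and a learned edge mask is proposed as a heuristic.

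This leaves two questions. Which large perturbations is a GNN unable to notice? Can nearly optimal semifactuals be computed with a guarantee? Stability bounds do not answer them, because an arbitrarily small change of the embeddings may change the label. We show that many perturbations can be trimmed slightly so that the embeddings do not change at all.

**Example 1.** Let $\mathcal G$ be a quasirandom graph of density $1/2$, such as a Paley graph, with a different feature at every node. No other graph has the same Weisfeiler–Leman colours, so the usual limitation of message passing does not apply. Nevertheless, by Theorem 1, for every log-precision GNN one can flip all but $o(n^2)$ of the node pairs and leave every embedding in every layer unchanged. □

**Contributions.** Our results concern log-precision GNNs (Definition 1).

- We prove that a perturbation of small cut norm becomes exactly invisible after dropping $\varepsilon n^2$ of its flips (Theorem 1). This gives a guarantee for arbitrary perturbation sets and arbitrary node features (Corollary 1).
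- We deduce that, on featureless graphs, every class defined by such a network is testable (Theorem 2). Both theorems fail for longer messages (Proposition 1).
- We give an approximation scheme for semifactuals of a fixed network over a finite feature alphabet (Theorem 3). It has ratio $1-\varepsilon$ when all flips are allowed and no feature value is rare. It uses precomputed advice unless the network is bounded.
- We show that in the same setting counterfactuals are inapproximable for some fixed network (Theorem 4). Thus approximation separates the two kinds of explanation.

## 2 Preliminaries

An attributed graph $\mathcal G=(V,E,\mathbf X)$ has nodes $V=[n]$, a set $E$ of unordered pairs, and node features $\mathbf X$. Features are never perturbed, and we often identify a graph with its adjacency matrix $A$. We put $d(\mathcal G,\mathcal G')=|E\Delta E'|$.

An instance also has a *perturbation set* $E^p$ of pairs that may be flipped. It is *unconstrained* if $E^p$ contains all pairs. Problem SG maximizes $d(\mathcal G,\mathcal G')$ over graphs that have the label of $\mathcal G$ and satisfy $E\Delta E'\subseteq E^p$. Its optimum is $\mathrm{sf}(\mathcal G)$. Problem CG minimizes the distance over such perturbations with a different label.

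**Definition 1 (Log-precision GNN).** A log-precision GNN with integer parameters $J,c\ge1$ has $J$ channels in total, distributed over its layers. The initial state of a node is its feature. In a layer with current states $h_v$, each channel gives node $u$ one of the values
$$\sum_{v\in N(u):\ f(h_u)<g(h_v)} m(h_v)\qquad\text{or}\qquad \max_{v\in N(u)} g(h_v).$$
Here $f,g$ are real-valued, $m$ is integer-valued with $|m|\le n^c$, and an empty maximum is $-\infty$. The new state of $u$ is any function of $h_u$, its channel values, and the multiset of all current states. The label is any function of the multiset of final states. All these functions may depend on $n$.

Taking $f=0$ and $g=1$ gives plain sums. Sum, mean and degree-normalized aggregation are therefore covered once the vector sent by each node is rounded to $O(\log n)$-bit fixed-point numbers.

**Example 2.** A fixed sum-aggregation ReLU network with real weights, over a finite feature alphabet, is covered without any rounding. By induction on the layers, each embedding coordinate is an integer combination of finitely many fixed reals, namely products of weights, biases and feature values. The coefficients are polynomially bounded in $n$. Use the coefficient vectors as states, with one channel per coefficient. □

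A GNN over a finite feature alphabet is *bounded* if its functions do not depend on $n$ and its neighbourhood aggregations and final readout count each state only up to a fixed cap $\kappa$ (see [Sandrock *et al.*, 2026]). Max-aggregation networks with max pooling are examples. A bounded GNN has finitely many states, so it is log-precision, with one counting channel per state and layer.

Running times treat a forward pass as one step that returns the label, the integer messages and the outcomes of the comparisons above. The parameters $J,c,\varepsilon$ are fixed.

We write $\|M\|_1$ for the entrywise $\ell_1$ norm and $\circ$ for the entrywise product. We use the *cut norm* in the form
$$\|M\|_\square=\max_{x,y\in[-1,1]^n}x^\top My ,$$
which is within a factor 4 of the usual one. For a partition $\mathcal P$ of $V$, the matrix $M_{\mathcal P}$ replaces each block $M[P,P']$ by its average. Averaging does not increase the cut norm.

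Our first tool is the algorithmic regularity lemma in cut-norm form [Alon *et al.*, 1994; Alon and Naor, 2006].

**Fact 1.** For all $\eta>0$ and $\ell$ there is $q$ with the following property. Given at most $\ell$ matrices in $\{0,1\}^{n\times n}$ and a partition with at most $\ell$ parts, one can compute in polynomial time a refinement $\mathcal P$ with at most $q$ parts such that each given matrix $A$ satisfies
$$\sum_{P,P'\in\mathcal P}\|(A-A_{\mathcal P})[P,P']\|_\square\le\eta n^2 .$$

The second follows from Hoeffding's inequality and a union bound over sign vectors.

**Fact 2.** A random symmetric matrix with independent entries in $[-1,1]$ on and above the diagonal is, with high probability, within $O(n^{3/2})$ of its mean in cut norm.

## 3 Invisible Perturbations

**Definition 2.** Let $F$ be a set of node pairs, and let $A'$ result from flipping $F$ in $A$. The *mask* of $F$ is $M=A'-A$. We call $F$ *$\delta$-balanced* if $\|M\|_\square\le\delta n^2$. We call $F$ *invisible* to a GNN if every node has the same state in $A'$ as in $A$ at every layer.

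Balance says that between any two node sets there are about as many additions as deletions. It makes no reference to the network. Our main result is that balance nearly suffices for invisibility.

**Theorem 1.** For all $J,c$ and $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds. For every log-precision GNN with parameters $J,c$, every attributed graph, and every $\delta$-balanced $F$, there is an invisible $F'\subseteq F$ with $|F\setminus F'|\le\varepsilon n^2$. A randomized polynomial-time algorithm finds such a set with high probability. Its output is invisible even when $F$ is not balanced.

The proof is in Section 5. Since $F'\subseteq F$, the theorem respects any perturbation set.

For a partition $\mathcal P$, let $a^+_{PP'}$ and $a^-_{PP'}$ count the additions and deletions that $E^p$ allows between $P$ and $P'$. Put
$$\nu(\mathcal P)=\sum_{\{P,P'\}}2\min(a^+_{PP'},a^-_{PP'}),$$
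where $P=P'$ is allowed. This is the optimum of SG for the simple classifier that outputs the number of edges between each two parts. No log-precision GNN is much more restrictive than such a classifier.

**Corollary 1.** For all $J,c,\varepsilon$ there is $q$ such that every instance $(\mathcal G,E^p)$ has a partition $\mathcal P$ with at most $q$ parts and the following property. For every log-precision GNN with parameters $J,c$, an invisible $F\subseteq E^p$ with $|F|\ge\nu(\mathcal P)-\varepsilon n^2$ can be found in randomized polynomial time.

*Proof.* For bounded $n$, take singletons, so that $\nu=0$. Otherwise take $\delta$ from Theorem 1 for $\varepsilon/2$. Apply Fact 1 with $\eta=\delta/4$ to the indicator matrices of the allowed additions and the allowed deletions.

In each block, keep additions independently with probability $\min(1,a^-/a^+)$ and deletions with probability $\min(1,a^+/a^-)$. The expected number of flips is $\nu(\mathcal P)$. The expected mask has zero block averages, so its cut norm is at most $2\eta n^2$. Now apply Fact 2 and Theorem 1. □

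A graph class is *testable* if, for every $\varepsilon$, a number of adjacency queries independent of $n$ distinguishes, with probability $2/3$, its members from graphs more than $\varepsilon n^2$ flips away from all members. Testers and estimators may depend arbitrarily on $n$ and on the class.

**Theorem 2.** For every log-precision GNN on featureless graphs and every label $y$, the class of graphs with label $y$ is testable. If the class has an $n$-node member, the distances from a graph to its nearest and farthest members can be estimated within $\varepsilon n^2$ using a number of queries independent of $n$.

*Proof.* We use two properties of the cut pseudometric $\delta_\square$ [Borgs *et al.*, 2008].

1. For every $\eta>0$ there is $k$ such that a random induced $k$-node subgraph of any larger graph is within $\eta$ of it with probability at least $2/3$.
2. For every $\delta>0$ there is $\eta>0$ such that two $n$-node graphs within $2\eta$ of each other differ, after relabelling, by a $\delta$-balanced set.

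Take $\delta$ from Theorem 1, then $\eta$ and $k$. Accept if the sample is within $\eta$ of some $n$-node member. Members are accepted with probability at least $2/3$.

Suppose the sample is within $\eta$ of $\mathcal G$ and is accepted. Then $\mathcal G$ differs from some member $Q$ by a $\delta$-balanced set. Theorem 1, applied to $Q$, gives a member within $\varepsilon n^2$ flips of $\mathcal G$. Hence far graphs are rejected with probability at least $2/3$.

The distance to a testable class can be estimated within $\varepsilon n^2$ with constantly many queries [Fischer and Newman, 2007]. The distance to the farthest member is $\binom n2$ minus the distance from the complement of $\mathcal G$ to the class. □

Packing $k$ channels with 0/1 messages into one uses $O(k\log n)$ bits. The next result therefore shows that our bound on message length is optimal.

**Proposition 1.** For every function $w(n)\to\infty$, the conclusions of Theorems 1 and 2 fail for a two-layer GNN on featureless graphs with at most $w(n)$ channels and 0/1 messages.

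*Proof.* Take $k$-node graphs $H_k$ with pairwise distinct neighbourhoods, at cut-norm distance $o(k^2)$ from the constant matrix $1/2$. Random graphs qualify. Blow node $i$ up into $m+2^i$ nodes, where $m>2^{k+1}$ is so large that the resulting order $n$ satisfies $w(n)>k$. Call this graph $\mathcal G_k$. Its $k$ parts have distinct degrees, as is seen modulo $m$.

The first layer computes degrees. The second counts the neighbours having each of the $k$ degrees. Give label 1 to the multiset of states of $\mathcal G_k$. These states determine all edges. So the graphs with label 1 are the copies of $\mathcal G_k$, and only the empty perturbation of $\mathcal G_k$ is invisible.

With high probability, $G(n,1/2)$ differs from $\mathcal G_k$ by an $o(1)$-balanced set and is at least $n^2/5$ flips from each of its at most $n!$ copies. This contradicts the conclusion of Theorem 1. Constantly many queries to a randomly relabelled $\mathcal G_k$ return asymptotically uniform bits, as they do for $G(n,1/2)$. Hence the class is not testable. □

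## 4 Computational Complexity

We now fix the network and a finite feature alphabet. *Advice* means a list of graphs computed in advance. It may depend on the network, on $\varepsilon$, on the label of $\mathcal G$, and on how many nodes carry each feature value. It does not otherwise depend on $E$ or on $E^p$.

**Theorem 3.** Fix a log-precision GNN, a finite feature alphabet and $\varepsilon\in(0,1)$. There is a randomized polynomial-time algorithm, using advice of $O(1)$ graphs, that always returns a graph $\mathcal G'$ with the label of $\mathcal G$. With high probability, the following hold.

(a) For any $E^p$, we have $d(\mathcal G,\mathcal G')\ge\mathrm{sf}(\mathcal G)-\varepsilon n^2$, and at most $\varepsilon n^2$ flips lie outside $E^p$.

(b) If the instance is unconstrained and every feature value that occurs is carried by at least $\varepsilon n$ nodes, then $d(\mathcal G,\mathcal G')\ge(1-\varepsilon)\,\mathrm{sf}(\mathcal G)$.

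If the GNN is bounded, no advice is needed.

Part (b) applies to sparse and dense graphs alike. The proof is in Section 5. The next theorem shows that counterfactuals have no such scheme, that the flips outside $E^p$ in (a) cannot be avoided, and that (b) cannot be made exact.

**Theorem 4.** Each of the following is NP-hard for some fixed two-layer log-precision GNN, even with two feature values that each occur on half of the nodes:

(a) approximating unconstrained CG within $n^{1-\zeta}$, for any fixed $\zeta>0$;

(b) distinguishing $\mathrm{sf}(\mathcal G)=0$ from $\mathrm{sf}(\mathcal G)\ge n^2/10$, for arbitrary $E^p$;

(c) solving unconstrained SG exactly.

The networks in (a) and (b) are bounded. Advice does not help unless $\mathbf{NP}\subseteq\mathbf{P}/\mathrm{poly}$.

| | SEMIFACTUAL | COUNTERFACTUAL |
|---|---|---|
| Unconstrained | ratio $1-\varepsilon$ [Thm. 3(b)] | hard within $n^{1-\zeta}$ [Thm. 4(a)] |
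| Arbitrary $E^p$ | error $\varepsilon n^2$ with $\varepsilon n^2$ forbidden flips [Thm. 3(a)]; hard with none [Thm. 4(b)] | hard within $n^{1-\zeta}$ [Thm. 4(a)] |

Table 1: Approximability when no feature value is rare. Upper bounds hold for every fixed log-precision GNN, with advice unless it is bounded. Lower bounds hold for some fixed bounded GNN.

*Proof of Theorem 4.* We reduce from the NP-complete problem Set Splitting: given $N$ elements and $L$ sets, 2-colour the elements so that no set is monochromatic. Let $T=(100LN)^{\lceil1/\zeta\rceil}$, with $\zeta=1$ in (b) and (c).

The graph $\mathcal G$ has $T$ *set nodes* for each set. It also has $LT$ *element nodes*, of which $N$ are real and the others are isolated dummies. Each set node is adjacent to its elements, and $n=2LT$.

In any graph, call an element node *marked* if it has an element neighbour. Call a set node *split* if it has both a marked and an unmarked element neighbour. Two layers with cap 1 compute these predicates.

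(a) Give label 1 when all set nodes are split. Then $\mathcal G$ has label 0. If a splitting exists, joining one colour class to a dummy gives label 1 with at most $N$ flips.

Otherwise, consider any graph with label 1. Its marks leave some original set monochromatic, so each of the $T$ copies of that set has a flipped pair to an element node. The distance is thus at least $T$, and $T/N>n^{1-\zeta}$.

(b) Give label 1 when no node is marked or all set nodes are split. Let $E^p$ consist of the pairs of element nodes. Without a splitting, every nonempty perturbation changes the label. With one, mark a colour class as in (a) and also join all dummies to each other. This makes at least $\binom{n/2-N}{2}\ge n^2/10$ flips.

(c) Give label 1 when no node is marked or the complement graph has label 1 in the sense of (a). Non-neighbours can be counted by subtracting neighbour counts from global counts. A graph without marked nodes agrees with $\mathcal G$ on at least $\binom{n/2}{2}\ge T$ pairs. So by (a), $\mathrm{sf}(\mathcal G)$ is at least $\binom n2-N$ if a splitting exists, and at most $\binom n2-T$ otherwise.

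In each part, the advice for these instances depends only on $n$, which gives the last claim. □

For networks that are not bounded, the advice in Theorem 3 is unlikely to be removable.

**Proposition 2.** Suppose that every polynomial-time computable log-precision GNN on featureless graphs has a randomized polynomial-time constant-factor approximation for unconstrained SG without advice. Then every unary language in $\mathbf{NP}$ is in $\mathbf{BPP}$.

*Proof.* After padding, witnesses for $1^n$ are subsets of $[\ell]$, where $\ell=\lfloor\sqrt n/2\rfloor$. Give label 1 to a graph if it is edgeless or if the set of its degrees lying in $[\ell]$ is a witness for $1^n$. For large $n$, every subset of $[\ell]$ arises from a disjoint union of cliques that includes $K_{\ell+2}$. So the edgeless graph has $\mathrm{sf}>0$ exactly when $1^n$ is in the language. □

## 5 Computation

Write $Z\sqsubseteq M$ if each entry of $Z$ is zero or equals the corresponding entry of $M$. For $b\in\mathbb Z^n$, call $Z$ *$b$-null* if $Zb=Z^\top b=0$. Think of $b$ as the vector of messages. Our task is to find a $b$-null part of a mask that contains nearly all of it.

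The messages may all be distinct and of very different magnitudes. We therefore work with tuples of nodes, many of which have the same message sum. A constant number of such sums satisfy an integer relation with small coefficients. We realize these coefficients as degrees in an auxiliary graph.

### Sampling a small null matrix

**Lemma 1.** Given $r\ge1$ and a bipartite graph on $N$ nodes, one can find in polynomial time a subgraph with all degrees divisible by $r$ that omits at most $2rN\log_2N$ edges.

*Proof.* It suffices to find a nonempty such subgraph whenever there are more edges than this, and then repeat on the remaining edges.

Consider a graph with sides $U,W$ and $m>0$ edges. Round each $\deg(v)/2$ up or down to a multiple $\varphi(v)$ of $r$, so that $\varphi(U)=\varphi(W)=r\lceil m/(2r)\rceil$. A maximum flow yields either a subgraph with degrees $\varphi$, or sets $P\subseteq U$ and $Q\subseteq W$ with
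$$\varphi(P)-\varphi(Q)>e(P,W\setminus Q).$$
In the second case, let $\sigma$ be the size of the smaller of $P\cup Q$ and its complement. The rounding errors are less than $r$ in absolute value and have equal sums on $U$ and $W$. Hence
$$\varphi(P)-\varphi(Q)\le\tfrac12\big(e(P,W\setminus Q)-e(U\setminus P,Q)\big)+r\sigma .$$
So fewer than $2r\sigma$ edges leave $P\cup Q$, and in particular $\sigma>0$. Delete these edges and recurse on both sides of the cut.

A node lies on the smaller side at most $\log_2N$ times. If no subgraph is ever found, there were therefore at most $2rN\log_2N$ edges. □

For an integer $c\ge 1$, put
$$k=2c+5,\quad s=20(c+1),\quad K=ks,\quad R=\lfloor n^{1/20}\rfloor,\quad r=R^2,\quad t=\lceil n^{1/5}\rceil .$$

**Lemma 2.** Let $n$ be large in terms of $c$. Let $M\in\{-1,0,1\}^{n\times n}$, and let $b\in\mathbb Z^n$ satisfy $|b_u|\le n^c$. Put $\rho=\|M\|_1/n^2$ and $\mu=\|M\|_\square/n^2+n^{-1/20}$. One can sample in polynomial time a $b$-null $Z\sqsubseteq M$ such that
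$$\|Z\|_1\le K^2t^2,\qquad \|\mathbb EZ\|_\square\le K^2t^2\mu,\qquad \mathbb E\|Z\|_1\ge\frac{t^2}{4}\Big((\rho/2)^{K^2}-\mu\Big).$$

*Proof.* **Step 1: classes of tuples.** We put all but $n^{k-1}$ tuples of $[n]^k$ into disjoint classes.

The sum of $b$ over a tuple takes at most $n^{c+1}$ values. So while at least $n^{k-1}$ tuples remain, some $n^{k-c-2}$ of them share a sum. Start with these. Whenever more than an $n^{-1/2}$ fraction of the current tuples have the same node in some unfrozen position, keep only those tuples and freeze that position.

After $j$ freezes, the number of tuples lies between $n^{k-c-2-j/2}$ and $n^{k-j}$. Thus $j\le2c+4<k$. The final set becomes a class, and its unfrozen positions are called *active*. Each class has three properties.

- It has an active position.
- The sum of $b$ over the active positions is the same for all its tuples. We call it the *weight* of the class.
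- In a uniform tuple of the class, an active position holds any given node with probability at most $n^{-1/2}$.

**Step 2: relations.** A *configuration* $\alpha=(\alpha_1,\dots,\alpha_s)$ consists of $s$ tuples, and so lists $K$ nodes $u_1,\dots,u_K$. Its *type* is its sequence of classes. Configurations containing an unclassified tuple form one extra, *exceptional* type.

Consider a non-exceptional type with weights $w_1,\dots,w_s$. On $\{0,\dots,R\}^s$, the map $z\mapsto\sum_i z_iw_i$ takes at most $2sRkn^c+1\le n^{c+1}<(R+1)^s$ values. Subtracting two vectors with the same image and scaling by a power of two, we fix an integer vector $z$ with
$$\sum_i z_iw_i=0,\qquad R/2<\max_i|z_i|\le R. \tag{1}$$
For a position $p\in[K]$ lying in tuple $i(p)$, let $\sigma_p(\alpha)$ be the sign of $z_{i(p)}$, with sign $+1$ for zero. Put
$$\xi(\alpha)=\frac1R\sum_{p\text{ active}}z_{i(p)}\mathbf 1_{u_p}\in\mathbb R^n .$$
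For the exceptional type, put $\sigma_p=1$ and $\xi=0$. In all cases $\|\xi(\alpha)\|_1\le K$.

**Step 3: the random draw.** Draw $\alpha^1$ uniformly. Then draw $\alpha^2,\dots,\alpha^t$ independently and uniformly among the configurations of the same type. Each $\alpha^e$ is uniformly distributed. Independently draw $\beta^1,\dots,\beta^t$ in the same way, and denote their weights and relation by $w'$ and $z'$.

The draw is *bad* if either family is exceptional, or has the same node in two of its active positions. A family is exceptional with probability at most $s/n$. Given its type, its tuples are independent, so active positions in different tuples collide with probability at most $n^{-1/2}$. Two positions in one tuple collide with unconditional probability $1/n$. Hence
$$\Pr[\text{bad}]=O(t^2n^{-1/2})=O(n^{-1/10}).$$
On a bad draw, output $Z=0$.

**Step 4: the matrix.** Let configurations $\alpha$ and $\beta$ list the nodes $u_p$ and $v_q$. For $\omega\in\{+1,-1\}$, let $I_\omega(\alpha,\beta)$ be the indicator of the event
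$$M(u_p,v_q)=\omega\,\sigma_p(\alpha)\sigma_q(\beta)\quad\text{for all }p,q\in[K].$$
Let $\Gamma_\omega$ be the bipartite graph on $[t]\times[t]$ with an edge $(e,f)$ when $I_\omega(\alpha^e,\beta^f)=1$. The two graphs are edge-disjoint.

Lemma 1 gives $\Gamma'_\omega\subseteq\Gamma_\omega$ with degrees $\deg_\omega$ divisible by $r$. It omits $O(rt\log t)=O(t^2n^{-1/10}\log n)$ edges. Split the nodes of $\Gamma'_\omega$ into copies of degree $r$, and decompose the resulting regular bipartite graph into $r$ perfect matchings. This colours the edges with $1,\dots,r$ so that each node meets every colour equally often. Permute the colours uniformly at random.

Consider an edge $(e,f)$ of either $\Gamma'_\omega$, and indices $i,j$ such that its colour is at most $|z_iz'_j|$. Copy into $Z$ all entries of $M$ whose row is an active node of $\alpha^e_i$ and whose column is an active node of $\beta^f_j$. Do this for all such choices, and set the other entries to zero.

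Active nodes are distinct within each family, so no entry is copied twice. Thus $Z\sqsubseteq M$ and $\|Z\|_1\le K^2t^2$. For an active node $u$ of $\alpha_i^e$, equation (1) gives
$$(Zb)_u=\sum_\omega\sum_j\frac{\deg_\omega(e)}{r}\,\omega\,z_iz'_jw'_j=0 .$$
All other rows vanish. The same computation for columns gives $Z^\top b=0$.

**Step 5: expectations.** Fix a draw that is not bad. Each edge has colour at most $|z_iz'_j|$ with probability $|z_iz'_j|/R^2$. So the mean of $Z$ over the colour permutations is
$$\sum_\omega\omega\sum_{(e,f)\in\Gamma'_\omega}\xi(\alpha^e)\,\xi(\beta^f)^\top .$$
Each term has $\ell_1$ norm at most $K^2$. Restoring the omitted edges and the bad draws therefore changes the overall mean by $O(t^2n^{-1/10}\log n)$ in $\ell_1$ norm. For $x,y\in[-1,1]^n$ and independent uniform $\alpha,\beta$, we get
$$x^\top(\mathbb EZ)\,y\le t^2\,\mathbb E\Big[\big(x^\top\xi(\alpha)\big)\big(y^\top\xi(\beta)\big)(I_{+1}-I_{-1})\Big]+t^2n^{-1/20}. \tag{2}$$

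Since $M$ has entries in $\{-1,0,1\}$,
$$I_\omega=\prod_{p,q}\frac{|M(u_p,v_q)|+\omega\sigma_p(\alpha)\sigma_q(\beta)M(u_p,v_q)}{2}=2^{-K^2}\sum_{S\subseteq[K]^2}\omega^{|S|}\Lambda_S .$$
Here $\Lambda_S$ is the product of $\sigma_p(\alpha)\sigma_q(\beta)M(u_p,v_q)$ over $(p,q)\in S$ and of $|M(u_p,v_q)|$ over the other pairs.

For $S\neq\emptyset$ and any functions $\phi,\psi$ with values in $[-1,1]$,
$$\big|\mathbb E[\phi(\alpha)\psi(\beta)\Lambda_S]\big|\le\|M\|_\square/n^2. \tag{3}$$
To see this, choose $(p,q)\in S$ and condition on all nodes except $u_p$ and $v_q$. What remains is $M(u_p,v_q)$ times a function of $u_p$ and a function of $v_q$, both with values in $[-1,1]$.

Only sets of odd size survive in $I_{+1}-I_{-1}$, and their coefficients sum to 1. So (2) and (3) give $\|\mathbb EZ\|_\square\le K^2t^2\mu$.

Two applications of Jensen's inequality give $\mathbb E\Lambda_\emptyset\ge\rho^{K^2}$. By (3),
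$$\mathbb EI_{+1}\ge(\rho/2)^{K^2}-\|M\|_\square/n^2 .$$
On a draw that is not bad, take $i,j$ maximizing $|z_i|$ and $|z'_j|$. By (1), each edge of $\Gamma'_{+1}$ contributes a nonzero entry with probability at least $1/4$. Omitted edges and bad draws cost at most $t^2n^{-1/20}$ edges in expectation. This gives the bound on $\mathbb E\|Z\|_1$. □

### Exhausting a balanced mask

Each sample is nearly unbiased, so removing samples repeatedly keeps the remainder balanced.

**Lemma 3.** For all $c$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Let $M\in\{-1,0,1\}^{n\times n}$ satisfy $\|M\|_\square\le\delta n^2$, and let $b\in\mathbb Z^n$ satisfy $|b_u|\le n^c$. Then there is a $b$-null $Z\sqsubseteq M$ with $\|M-Z\|_1\le\varepsilon n^2$. It can be found with high probability in polynomial time.

*Proof.* Put $\lambda=(\varepsilon/2)^{K^2}$ and $\delta=e^{-C/\lambda}$, where $C$ is large in terms of $c$. If $M\ne0$, then $\|M\|_\square\ge1$. So we may assume $n\ge\delta^{-1/2}$, and return $Z=0$ otherwise.

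Set $M_0=M$ and $T=\lceil16n^2/(\lambda t^2)\rceil$. For $0\le\tau<T$, sample $Z_\tau$ from $M_\tau$ by Lemma 2 and put $M_{\tau+1}=M_\tau-Z_\tau$. The output $Z=M-M_T$ is always $b$-null and satisfies $Z\sqsubseteq M$.

For $x,y\in\{-1,1\}^n$, consider the partial sums of $x^\top Z_\tau y$, minus those of the conditional means. Consider the same martingale for $\|Z_\tau\|_1$. All increments are at most $2K^2t^2$ in absolute value. By Azuma's inequality, each martingale ever exceeds $n^{1.9}$ in absolute value with probability $\exp(-\Omega(\lambda n^{1.4}))$. Since $\lambda\ge C/(2\ln n)$, with high probability none of the $4^n+1$ martingales does so.

Let $\mu_\tau$ be the value of $\mu$ for $M_\tau$. On this event, Lemma 2 gives
$$\mu_\tau\le\delta+2n^{-1/20}+\frac{K^2t^2}{n^2}\sum_{\tau'<\tau}\mu_{\tau'} .$$
As $Tt^2/n^2\le17/\lambda$, induction yields $\mu_\tau\le3\delta^{1/40}e^{17K^2/\lambda}\le\lambda/2$ for all $\tau\le T$.

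Suppose that $\|M_T\|_1>\varepsilon n^2$. Then every $Z_\tau$ had conditional expected $\ell_1$ norm at least $\lambda t^2/8$. In total at least $2n^2-n^{1.9}>n^2$ entries were removed, which is impossible. □

*Proof of Theorem 1.* Assume $n\ge2$ and run the network on the original graph. A sum channel determines a message vector $m$ and a *gate* $\Omega=\{(u,v):f(h_u)<g(h_v)\}$.

For a max channel with value $\gamma_u$ at $u$, use the all-ones message vector with two gates, $\{g(h_v)>\gamma_u\}$ and $\{g(h_v)\ge\gamma_u\}$. Preserving both counts preserves the maximum.

Let $M$ be the mask of $F$. By induction on the layers, a symmetric $Z\sqsubseteq M$ is the mask of an invisible set provided that
$$(Z\circ\mathbf 1_\Omega)\,m=0\quad\text{for each of these at most }2J\text{ pairs }(\Omega,m). \tag{4}$$

Call a subset of $[n]^2$ *nested* if its rows form a chain under inclusion. Gates, their transposes, the complements of both, and $\{u<v\}$ are nested.

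Restricting a $\{-1,0,1\}$-matrix of cut norm at most $\delta n^2$ to a nested set leaves cut norm at most $3\sqrt\delta\,n^2$. Indeed, let $\ell=\lceil\delta^{-1/2}\rceil$. Divide the rows of the set into $\ell$ groups within which their sizes differ by at most $n/\ell$. Replace each row by the smallest one in its group. This changes at most $n^2/\ell$ entries and leaves $\ell$ disjoint rectangles, so the norm is at most $(\ell\delta+1/\ell)n^2$.

Split $\{u<v\}$ into at most $2^{4J}$ regions on which membership in every gate and in its transpose is constant. Each region is an intersection of at most $4J+1$ nested sets. The restriction of $M$ to it therefore has cut norm at most $9\delta^{2^{-4J-1}}n^2$.

Pack the message vectors $m_0,m_1,\dots$ into $b=\sum_jn^{j(c+2)}m_j$, whose entries are at most $n^{2J(c+2)}$ in absolute value. A $b$-null $\{-1,0,1\}$-matrix is $m_j$-null for every $j$, because its products with $m_j$ have entries of absolute value below $n^{c+2}$.

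For small enough $\delta$, Lemma 3 applies to each region with error $\varepsilon/2^{4J}$. Let $Z$ be the sum of the resulting matrices and their transposes. Each gate contains or misses the support of each summand, so (4) holds. At most $\varepsilon n^2$ flips are dropped. The matrices are $b$-null whether or not $F$ is balanced, so the output is always invisible. □

### The approximation scheme

Let $\mathcal C$ be the set of graphs with the features and the label of $\mathcal G$. It is invariant under the group $\Pi$ of feature-preserving permutations. Bounded $n$ is handled by exhaustive search, so assume that $n$ is large.

Let $\theta>0$ be small in terms of $\varepsilon,J,c$. Write $B\approx B'$ when $\|B-B'\|_\square=O(\theta)n^2$, with an absolute implied constant.

**Prototypes.** We need a list $\mathcal L\subseteq\mathcal C$ such that every $A^*\in\mathcal C$ satisfies $A^*\approx\pi Q$ for some $Q\in\mathcal L$ and $\pi\in\Pi$.

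By Fact 1, every graph $Q$ has a partition $\mathcal Q$ that refines the features, has at most $q$ parts for a constant $q$, and satisfies $Q\approx Q_{\mathcal Q}$. Record the feature of each part, its size rounded down to a multiple of $\theta n/q$, and the block densities rounded to multiples of $\theta$.

For two graphs with the same record, some $\pi\in\Pi$ matches corresponding parts on all but $\theta n$ nodes. The graphs are then related by $\approx$. So one member of $\mathcal C$ per record gives a list of constant size, which we take as advice.

**Algorithm.** Entries are of four *kinds*, according to whether they are edges of $\mathcal G$ and whether they lie in $E^p$. Let $A_1,\dots,A_4$ be the indicator matrices of the kinds, counting the diagonal as forbidden non-edges.

> **Algorithm 1**
>
> **Input:** graph $\mathcal G$, perturbation set $E^p$, list $\mathcal L$.
>
> 1. Compute a partition $\mathcal P$ for $A_1,\dots,A_4$ by Fact 1, with $\eta=\theta/q^2$.
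> 2. Take each $Q\in\mathcal L$, with its partition $\mathcal Q$. Take one $\pi\in\Pi$ for each attainable table of sizes of the *cells* $P\cap\pi S$, where $P\in\mathcal P$ and $S\in\mathcal Q$.
> 3. For each choice of symmetric tables $p_1,\dots,p_4$, indexed by pairs of cells and with values in $\theta\mathbb Z\cap[0,1]$:
>    - sample a graph $H$ in which a pair of kind $i$ between cells $C,C'$ is an edge with probability $p_i(C,C')$;
>    - run the algorithm of Theorem 1 on $\pi Q$ and the flips leading from $\pi Q$ to $H$, and store the resulting graph.
> 4. Among $\mathcal G$ and the stored graphs with at most $\varepsilon n^2$ flips outside $E^p$, return one farthest from $\mathcal G$.

The number of cells is constant, so there are polynomially many iterations. Every stored graph has the embeddings of some $\pi Q$, and hence lies in $\mathcal C$.

*Proof of Theorem 3(a).* Let $A^*$ be an optimal semifactual, and choose $Q\in\mathcal L$ and $\pi^*\in\Pi$ with $A^*\approx\pi^*Q$. Let $\mathcal R$ be the partition into the cells of $\pi^*$. Let $p_i(C,C')$ be the fraction of the kind-$i$ entries of $C\times C'$ that are edges of $A^*$, rounded down to a multiple of $\theta$. Take it to be 0 if there are no such entries.

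For any $\pi$, expand $p_i$ into an $n\times n$ matrix along the cells of $\pi$, and put
$$Y_i(\pi)=p_i\circ A_i,\qquad \bar Y_i(\pi)=p_i\circ(A_i)_{\mathcal P}.$$
Each block of $\mathcal P$ contains at most $q^2$ pairs of cells. So the choice of $\eta$ gives $Y_i(\pi)\approx\bar Y_i(\pi)$.

The matrix $\bar Y_i(\pi^*)$ is constant on pairs of cells, and averaging does not increase the cut norm. Hence
$$\bar Y_i(\pi^*)\approx\big(Y_i(\pi^*)\big)_{\mathcal R}\approx(A^*\circ A_i)_{\mathcal R}. \tag{5}$$
Summing over $i$, and using that $\mathcal R$ refines $\pi^*\mathcal Q$, we obtain
$$\sum_i\bar Y_i(\pi^*)\approx A^*_{\mathcal R}\approx\pi^*(Q_{\mathcal Q}).$$

The algorithm tries these $p_i$ with a permutation $\pi$ that has the same cell sizes as $\pi^*$. A permutation sending the cells of $\pi^*$ to those of $\pi$ maps $\bar Y_i(\pi^*)$ to $\bar Y_i(\pi)$, and $\pi^*(Q_{\mathcal Q})$ to $\pi(Q_{\mathcal Q})$. By Fact 2, with high probability $H\circ A_i\approx Y_i(\pi)\approx\bar Y_i(\pi)$ for all $i$. This has two consequences.

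First, $H\approx\pi Q$. For small $\theta$, Theorem 1 therefore yields a stored graph within $\varepsilon n^2/2$ flips of $H$.

Second, by (5), the number of edges of each kind in $H$ is within $O(\theta)n^2$ of that in $A^*$. These four numbers determine the distance from $\mathcal G$ and the number of forbidden flips. For $A^*$, these are $\mathrm{sf}(\mathcal G)$ and 0. The claim follows. □

*Proof of Theorem 3(b).* Group the node pairs into *blocks* according to their unordered pair of feature values. Every nonempty block $B$ has $|B|\ge\varepsilon^2n^2/4$, and $\Pi$ is transitive on it. If two graphs have densities $\rho_B$ and $\rho'_B$ on the blocks, then after permuting one by a uniform $\pi\in\Pi$ their expected distance is
$$\sum_B|B|(\rho_B+\rho'_B-2\rho_B\rho'_B). \tag{6}$$

Suppose first that $\mathcal G$ has density in $[\varepsilon/4,1-\varepsilon/4]$ on some block. Applying (6) to $\mathcal G$ and itself gives $\mathrm{sf}(\mathcal G)\ge\varepsilon^3n^2/16$. So part (a) with error $\varepsilon^4/16$ suffices.

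Otherwise, let $\mathcal G_0$ be complete on the blocks where $\mathcal G$ has density above $1/2$, and empty on the others. This graph is $\Pi$-invariant, and there are only constantly many possibilities for it. For each, add to the advice a member $Q\in\mathcal C$ farthest from $\mathcal G_0$.

Put $D=d(\mathcal G,\mathcal G_0)+d(\mathcal G_0,Q)$. By the triangle inequality, $D\ge\mathrm{sf}(\mathcal G)\ge d(\mathcal G,\pi Q)$ for all $\pi\in\Pi$. Apply (6) to the symmetric differences of $\mathcal G$ and $Q$ with $\mathcal G_0$. The first has density below $\varepsilon/4$ on every block, so
$$\mathbb E\,d(\mathcal G,\pi Q)\ge(1-\varepsilon/2)D .$$
By Markov's inequality for $D-d(\mathcal G,\pi Q)$, a random $\pi Q$ has distance at least $(1-\varepsilon)D$ with probability at least $1/2$. Repeat and keep the best. □

*Proof of Theorem 3 for bounded GNNs.* We compute the advice in polynomial time. The arguments above remain valid for a list of polynomial size.

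The *history* of a node is its sequence of states. Its *profile* consists of its history and its number of neighbours with each history, capped at $\kappa$. There are constantly many profiles, so up to $\Pi$ there are polynomially many assignments of profiles to nodes.

Keep the assignments that agree with the features and the update rules and that give the required label. By induction on the layers, $\mathcal C$ consists exactly of the graphs that realize the capped counts of some kept assignment.

For a fixed assignment, realization splits into one subgraph problem per pair of histories, with an interval constraint on each degree. Such problems are solvable in polynomial time, also with edge weights [Schrijver, 2003]. So we can find a realizing graph when one exists. We can also find the member of $\mathcal C$ farthest from $\mathcal G_0$.

Call a pair *free* if each endpoint has count $\kappa$ for the history of the other. A realizing graph has $O(n)$ edges on pairs that are not free. Keep these edges, together with $\kappa$ witness edges for each count equal to $\kappa$. Adding any set of free pairs to this $O(n)$-edge skeleton still realizes the assignment.

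Now enumerate, up to permutation, the partitions that refine the profiles and have the bounded number of parts given by Fact 1 for $\eta=\theta$. Enumerate all tables of densities in $\theta\mathbb Z\cap[0,1]$. For each choice, add free pairs to the skeleton independently with these densities. By Facts 1 and 2, with high probability the resulting graphs form a valid list $\mathcal L$. □

## 6 Related Work

**Complexity of explanations.** The closest work is [Alfano *et al.*, 2026], which defines SG and studies its exact complexity. Artelt *et al.* [2025] note that little is known about approximating either kind of explanation, and prove inapproximability results for counterfactuals. Sandrock *et al.* [2026] show that counterfactuals are NP-hard for a fixed bounded GNN, and fixed-parameter tractable in the treewidth. Their perturbations are edge deletions and attribute flips. Theorem 3 makes no assumption on the edges of the input. We know of no earlier approximation guarantee for GNN semifactuals.

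**GNNs and cut distance.** Lipschitz networks with normalized sum aggregation are continuous in cut distance [Levie, 2023]. That result gives nearby outputs, whereas Theorem 1 gives identical embeddings and assumes no continuity. With random weights, $O(\log n)$-bit messages can simulate the Weisfeiler–Leman test on a given input with high probability [Aamand *et al.*, 2022]. There is no conflict, since our perturbation is chosen after the weights.

**Property testing.** Graph partition properties are testable [Goldreich *et al.*, 1998]. They involve a constant number of node classes, while a log-precision GNN can give every node its own state and impose exact equations at each one. The principle that testability amounts to turning closeness in cut distance into closeness in edit distance comes from [Alon *et al.*, 2009; Lovász and Szegedy, 2010]. Theorem 1 establishes this condition for log-precision GNNs.

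**Techniques.** Several ingredients are known.

- Step 1 of Lemma 2 is a density-restoring partition in the sense of [Göös *et al.*, 2017].
- Step 2 is the pigeonhole proof of Siegel's lemma, and (3) is the standard counting-lemma argument.
- Lemma 1 is a weak algorithmic form of the divisible-subgraph theorem of [Alon *et al.*, 1984].
- The enumeration in Algorithm 1 follows approximation schemes for dense problems [Frieze and Kannan, 1999].
- Profiles are a standard device for two-variable logic with counting.

The new step is the construction in Lemma 2, which satisfies all node equations exactly while staying inside the given mask.

## 7 Conclusions

A log-precision GNN is exactly invariant under all but $\varepsilon n^2$ flips of any sufficiently balanced perturbation, and the bound on message length is optimal. This makes its classes of featureless graphs testable. On unconstrained instances with no rare feature value, it also makes semifactuals approximable to any precision, with advice when the network is not bounded. Counterfactuals can be inapproximable in the same setting.

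The results are asymptotic, and the constants are far from practical. Theorem 1 and the additive guarantees say nothing about perturbations with $o(n^2)$ flips. Our proof gives $1/\delta$ exponential in a power of $1/\varepsilon$, and we do not know whether a polynomial dependence is possible. We also leave open the extension to messages that depend on both endpoints in a more general way than through a threshold.

## References

[Aamand *et al.*, 2022] A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. *NeurIPS*, 2022.

[Alfano *et al.*, 2026] G. Alfano, S. Greco, D. Mandaglio, F. Parisi, R. Shahbazian, and I. Trubitsyna. Semifactual explanations for GNN-based classification: Formal foundations, complexity and computation. 2026.

[Alon and Naor, 2006] N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 35, 2006.

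[Alon *et al.*, 1984] N. Alon, S. Friedland, and G. Kalai. Regular subgraphs of almost regular graphs. *J. Combin. Theory B*, 37, 1984.

[Alon *et al.*, 1994] N. Alon, R. A. Duke, H. Lefmann, V. Rödl, and R. Yuster. The algorithmic aspects of the regularity lemma. *J. Algorithms*, 16, 1994.

[Alon *et al.*, 2009] N. Alon, E. Fischer, I. Newman, and A. Shapira. A combinatorial characterization of the testable graph properties: It's all about regularity. *SIAM J. Comput.*, 39, 2009.

[Artelt *et al.*, 2025] A. Artelt, M. Olsen, and K. Tierney. On the hardness of computing counterfactual and semi-factual explanations in XAI. *TMLR*, 2025.

[Borgs *et al.*, 2008] C. Borgs, J. Chayes, L. Lovász, V. T. Sós, and K. Vesztergombi. Convergent sequences of dense graphs I. *Adv. Math.*, 219, 2008.

[Fischer and Newman, 2007] E. Fischer and I. Newman. Testing versus estimation of graph properties. *SIAM J. Comput.*, 37, 2007.

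[Frieze and Kannan, 1999] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.

[Goldreich *et al.*, 1998] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45, 1998.

[Göös *et al.*, 2017] M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

[Levie, 2023] R. Levie. A graphon-signal analysis of graph neural networks. *NeurIPS*, 2023.

[Lovász and Szegedy, 2010] L. Lovász and B. Szegedy. Testing properties of graphs and functions. *Israel J. Math.*, 178, 2010.

[Sandrock *et al.*, 2026] C. Sandrock, T. Gärtner, and S. Malhotra. On the computational complexity of explaining graph neural networks. arXiv:2612.18457, 2026.

[Schrijver, 2003] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
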